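# The exact competitive loss of absolute discounting on power laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Absolute discounting is among the simplest estimators of a categorical distribution, and it is known to be competitive on power laws. Falahatgar, Ohannessian, Orlitsky and Pichapati showed that with $n$ samples and power $\alpha>1$, its KL-risk is within $O(n^{-(2\alpha-1)/(2\alpha+1)})$ of that of an oracle that knows the distribution up to a permutation. More elaborate estimators later reached $n^{-\alpha/(\alpha+1)}$ and $n^{-2/3}$, up to logarithms. We determine the gap exactly. We show that (1) it equals $(\kappa_\alpha+o(1))\,n^{-(\alpha+1)/(\alpha+2)}$, which is polynomially smaller than all three bounds, (2) this rate persists under small perturbations of the power law, and (3) no estimator has a better rate over these perturbations. The constant $\kappa_\alpha$ comes from the relative entropy between a Gaussian-perturbed lattice and a Poisson process. All results hold for a fixed sample size.

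## 1 Introduction

Words, species and many other kinds of categorical data have frequencies that fall off as a power of their rank. On such data a very simple recipe works well: take a constant off every nonzero count, and hand the proceeds to the categories that were never seen. This is *absolute discounting* [NEK94], the main ingredient of Kneser–Ney smoothing [KN95].

A theory for this estimator was given in [FOOP17]. Its strongest guarantee, Theorem 6, says that on a power law absolute discounting nearly matches an oracle that is given all the probabilities but not their labels. Better guarantees have since been obtained, but for more complicated estimators [HO19, HNSW25].

Do power laws call for these complications? We show that, as far as the rate is concerned, they do not. The estimator of [FOOP17], unchanged, is polynomially closer to the oracle than any of these guarantees indicate. We find its distance to the oracle, including the constant, and prove that the rate is the best possible.

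Sections 2 and 3 set up the problem and review earlier work, and Section 4 lists the contributions. The results are stated in Sections 5 and 6, and Section 7 explains the mechanism behind them. Complete proofs are in the appendices.

## 2 Competitive distribution learning

**Problem setting** We observe $n$ i.i.d. samples $X^n$ from a distribution $p$ on $[k]$. Category $j$ appears $\mu_j$ times. There are $D$ distinct observed categories, and $d:=\mathbb E D$. The categories appearing $\mu$ times number $\Phi_\mu$ and have total probability $S_\mu$. We call $\Phi=(\Phi_\mu)_{\mu\ge1}$ the *profile*. Logarithms are natural, and $\mathrm{poi}(\lambda,\mu):=e^{-\lambda}\lambda^\mu/\mu!$.

**KL-risk** An estimator $q$ has risk $r_n(p,q):=\mathbb E\,\mathsf{KL}(p\|q(X^n))$. The minimax risk of a class is $r_n(\mathcal P):=\inf_q\sup_{p\in\mathcal P}r_n(p,q)$.

**Competitive** Let $\mathcal P_p$ be the class of all permutations of $p$. Following [OS15, FOOP17], the *competitive loss* is
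$$\epsilon_n(p,q):=r_n(p,q)-r_n(\mathcal P_p).$$

**Power laws** Fix $\alpha>1$. For $\rho\ge0$, let $\mathcal Z_\rho$ consist of the distributions that, after relabeling and for some $c>0$, satisfy
$$\Big|\log\frac{p_j}{c\,j^{-\alpha}}\Big|\le\frac\rho j,\qquad j=1,\dots,k.\tag{1}$$
Thus $\mathcal Z_0$ is the permutation class of the pure power law $z_j\propto j^{-\alpha}$. The Zipf–Mandelbrot law $p_j\propto(j+s)^{-\alpha}$, $s\geq0$, lies in $\mathcal Z_{\alpha s}$.

**Earlier bounds** Hao and Orlitsky [HO19, HO20] built an estimator whose excess loss is, up to logarithms, at most $1/n$ times the number of distinct count values. On a power law that number is $O(n^{1/(\alpha+1)})$. Han, Niles-Weed, Shen and Wu [HNSW25] analyzed nonparametric maximum likelihood under Poisson sampling, with a bound valid for every $p$. On a power law the guarantees compare as follows.

| Source | Estimator | Competitive loss | Exponent at $\alpha=2$ |
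|---|---|---|---|
| [FOOP17] | absolute discounting | $O(n^{-1+1/(\alpha+1/2)})$ | $3/5$ |
| [HO19] | doubly-competitive | $\tilde O(n^{-1+1/(\alpha+1)})$ | $2/3$ |
| [HNSW25] | nonparametric MLE | $O(n^{-2/3}\log^{14}(nk))$ | $2/3$ |
| Theorem 3 | absolute discounting | $(\kappa_\alpha+o(1))\,n^{-1+1/(\alpha+2)}$ | $3/4$ |

The first two bounds are proved by comparison with a stronger oracle, which knows every $S_\mu$. Our gain comes from working with $r_n(\mathcal P_p)$ itself. In a related direction, [FFUS26] finds the leading term of the cumulative minimax risk of $\mathcal Z_0$. That term is the cost of naming new categories, and it cancels in $\epsilon_n$.

## 3 Absolute discounting

For a discount $\delta\in(0,1)$, the estimator is
$$q_j^{-\delta}:=\frac{\mu_j-\delta}{n}\ \text{ if }\mu_j>0,\qquad q_j^{-\delta}:=\frac{D\delta}{n(k-D)}\ \text{ if }\mu_j=0.$$
When $D=k$ we leave the reserved mass unassigned. Assigning it could only lower the risk, and in our power-law results this event has probability at most $n^{-5}$.

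We write $\hat q$ for the estimator with the data-driven discount of [FOOP17],
$$\hat\delta:=\min\{\max\{\Phi_1,1\}/D,\ \delta_{\max}\},$$
where $\delta_{\max}\in(1/\alpha,1)$ is fixed. Theorem 6 of [FOOP17], proved there under Poisson sampling, states that
$$\epsilon_n(z,\hat q)=O\big(n^{-\frac{2\alpha-1}{2\alpha+1}}\big)\qquad\text{when }k>\max\{n,n^{\frac1{\alpha-1}}\}.\tag{2}$$

## 4 Contributions

- We improve the exponent in (2) to $(\alpha+1)/(\alpha+2)$ and allow perturbed power laws. We also cover every alphabet with $k\gg d$, at the price of an explicit truncation term. [Section 5, Theorem 2]
- We show that both terms of this bound are tight for the pure power law. Whenever truncation is negligible, and in particular throughout the range of (2), we find the leading constant. [Section 6, Theorem 3]
- We prove that no estimator beats the rate $n^{-(\alpha+1)/(\alpha+2)}$ over $\mathcal Z_\rho$, for any $\rho>0$. [Section 6, Theorem 4]
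- We give an inequality, valid for every distribution, that limits how fast the competitive loss can fall as the sample grows. It turns cumulative bounds into bounds at a single sample size. [Section 7, Lemma 6]

## 5 Upper bounds

We begin with an elementary form of the general risk bound of [FOOP17, Theorem 1]. See [Mou25] for related bounds and for high-probability versions.

**Proposition 1.** *For each $\delta\in(0,1)$ there is a constant $C$ such that, for all $n$, $k$ and $p$,*
$$r_n(p,q^{-\delta})\le\frac dn\log\frac kd+C\frac dn\qquad\text{and}\qquad\epsilon_n(p,q^{-\delta})\le C\frac dn.$$

So the oracle also pays all but $O(d/n)$ of the risk. The question is how much of this remainder is avoidable. From here on, we let $n\to\infty$ with $k=k(n)$, and we write
$$\sigma:=\frac1\alpha,\qquad\beta:=\frac1{\alpha+2},\qquad T:=n^{2-\sigma}k^{2-2\alpha}.$$
**All power-law results assume that $k/n^{\sigma}\to\infty$.**

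**Theorem 2** (Upper bound)**.** *For every $\rho\ge0$ there is a constant $C=C(\alpha,\rho,\delta_{\max})$ such that, for all large $n$,*
$$\sup_{p\in\mathcal Z_\rho}\epsilon_n(p,\hat q)\le C\,\frac{n^\beta+T}{n}.$$

In the range of (2) we have $T<1$. Since $d\asymp n^\sigma$, the numerator is of order $d^{\alpha/(\alpha+2)}+d\,(d/k)^{2\alpha-2}$, compared with $d$ in Proposition 1.

Here is the intuition for the exponent. The expected counts at ranks $j$ and $j+1$ differ by about $(n^\beta/j)^{1+\alpha/2}$ standard deviations. The oracle can therefore recognize roughly the top $n^\beta$ categories, and it saves order $1/n$ on each. Theorem 2 says that, truncation aside, its savings on all other categories together are of no larger order.

## 6 Exact loss and lower bounds

Near rank $n^\beta$, the rescaled counts resemble a lattice with Gaussian noise. Let $\varphi$ be the standard normal density. For a spacing $h>0$, let $Y_j=hj+Z_j$ with $Z_j$ i.i.d. standard normal, and put
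$$F_M(h):=M+\mathbb E\log\operatorname{per}\left[\frac{\varphi(Y_j-hi)}{\int_0^M\varphi(Y_j-hx)\,dx}\right]_{i,j=1}^M,\tag{3}$$
where $\operatorname{per}$ is the permanent. This is the KL divergence from the law of the unordered set $\{Y_1,\dots,Y_M\}$ to that of the Poisson process with intensity $y\mapsto\int_0^M\varphi(y-hx)\,dx$.

Superposing independent point processes and applying data processing gives $F_{M+M'}\le F_M+F_{M'}$. By Fekete's lemma the limit
$$\mathcal H(h):=\lim_{M\to\infty}F_M(h)/M$$
exists. Also $0\le F_M/M\le F_1\le1+h^2/2$, the last step by convexity. Define
$$\mathcal I:=\int_0^\infty\mathcal H\big(y^{-1-\alpha/2}\big)\,dy,\qquad\kappa_\alpha:=\beta\Big(\frac{\alpha^2}{\zeta(\alpha)}\Big)^{\beta}\mathcal I.$$

**Theorem 3** (Exact loss)**.** *For the pure power law, $\epsilon_n(z,\hat q)\asymp(n^\beta+T)/n$. Moreover $0<\kappa_\alpha<\infty$, and if $T=o(n^\beta)$ then*
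$$\epsilon_n(z,\hat q)=(\kappa_\alpha+o(1))\,n^{-\frac{\alpha+1}{\alpha+2}}.$$

Positivity of the constant is immediate. Keep only the identity permutation in (3) and bound the denominator by $1/h$. This gives $\mathcal H(h)\ge\log(h\sqrt{e/2\pi})$, and integrating the positive part yields
$$\kappa_\alpha\ge\frac12\Big(\frac{e\alpha^2}{2\pi\zeta(\alpha)}\Big)^{\beta}.$$

Can another estimator do better? On $\mathcal Z_0$ the question is empty, since an estimator tailored to that class is the oracle. Any positive perturbation radius makes the answer negative.

**Theorem 4** (Lower bound for all estimators)**.** *For every $\rho>0$ there is a constant $C=C(\alpha,\rho)$ such that, for all large $n$,*
$$\inf_q\sup_{p\in\mathcal Z_\rho}\epsilon_n(p,q)\ge C^{-1}n^{-\frac{\alpha+1}{\alpha+2}}.$$

The infimum includes estimators that know $\alpha$ and $\rho$. Hence, when $T=O(n^\beta)$, absolute discounting attains the optimal competitive rate while knowing only that $\alpha>1/\delta_{\max}$.

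## 7 Relationship to the Chinese restaurant process

The *pattern* $\Pi_m$ of $m$ samples is the partition of $\{1,\dots,m\}$ by equal values [OSZ04]. It defines $D+1$ *cells*. Cells $1,\dots,D$ are the observed categories in order of first appearance, and cell $0$ holds all the others. Let $s_m(i)$ be the true probability of cell $i$, and let
$$a_m:=\mathbb E[s_m\mid\Pi_m].$$
Let $b_m$ be the cell masses of $q^{-\delta}$. These are $(\mu-\delta)/m$ for a category seen $\mu$ times, and $\delta D/m$ for cell $0$.

The vector $b_m$ is the seating rule of the Chinese restaurant process with parameters $(\delta,0)$. This link is well known [Pit06, Teh06], and the redundancy of such processes is studied in [SSW14]. Let $\mathsf C_m$ be the law of this process on partitions of $\{1,\dots,m\}$, and define
$$R_m:=\mathbb E\,\mathsf{KL}(a_m\|b_m),\qquad K_m:=\mathsf{KL}(\mathrm{law}(\Pi_m)\|\mathsf C_m),\qquad K_0:=0.$$

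An estimator is *equivariant* if it commutes with relabeling. The next lemma rests on the standard Bayesian description of the oracle [GR09, HNSW25].

**Lemma 5.** *The minimax risk $r_n(\mathcal P_p)$ is attained by the equivariant estimator $q^*$ with cell masses $a_n$. If $q$ is equivariant with cell masses $b$, then*
$$\epsilon_n(p,q)=\mathbb E\,\mathsf{KL}(q^*\|q)=\mathbb E\,\mathsf{KL}(a_n\|b).$$
*In particular, $\epsilon_m(p,q^{-\delta})=R_m=K_{m+1}-K_m$.*

Knowing $K_m$ only determines averages of $R_m$. The following inequality lets us recover individual terms.

**Lemma 6** (Persistence)**.** *For every $p$ and $\delta$, and for $m\le m'$ with $\theta=m/m'$,*
$$R_{m'}\ge\mathbb E\,\mathsf{KL}\big(a_m\,\|\,\theta b_m+(1-\theta)a_m\big).$$

**Lemma 7** (Redundancy)**.** *Let $\delta=\sigma$. Uniformly over $m\in[n/2,2n]$ and $p\in\mathcal Z_\rho$, we have $K_m=O(n^\beta+T)$. Moreover $\mathcal I<\infty$, and if $\rho=0$ and $T=o(n^\beta)$, then $K_m=(\kappa_\alpha/\beta+o(1))\,m^\beta$ uniformly in the same range.*

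The proof of Lemma 7 builds on two known ideas. One is grouping nearby Poisson rates, from the study of pattern redundancy [ADO12]. The other is comparing a randomly permuted product law with an independent mixture [HN24], which [HNSW25] uses to control the oracle.

## 8 Conclusion

On power laws over large alphabets, the competitive loss of absolute discounting is asymptotic to $\kappa_\alpha n^{-(\alpha+1)/(\alpha+2)}$, and no estimator improves this rate over small perturbations. Some questions remain. We have no closed form for $\mathcal H$. Theorem 4 matches the rate, but not the constant or the truncation term. Finally, our results are for fixed $\alpha>1$ and do not cover $\alpha=1$.

## A Proofs for general distributions

Throughout the appendices, $\psi(x,y):=x\log(x/y)-x+y$. Its properties are collected in Lemma 13 of Appendix E.

### A.1 Proof of Lemma 5

Relabel $p$ by a uniformly random permutation. The Bayes estimator is the posterior mean $q^*$, and any $q$ exceeds its Bayes risk by $\mathbb E\,\mathsf{KL}(q^*\|q)$. Equivariant estimators, including $q^*$, have constant risk on $\mathcal P_p$. Hence $q^*$ is minimax and the first equality holds.

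Given the pattern, the names of the observed categories are independent of their probabilities, so $q^*$ has cell masses $a_n$. Equivariant estimators are uniform within cell $0$, which gives the second equality. If $D=k$, then $a_n(0)=0$ and the unassigned mass plays no role. Finally, $R_m=K_{m+1}-K_m$ is the chain rule. ∎

### A.2 Proof of Lemma 6

Merge all cells created after time $m$ into cell $0$, obtaining $\bar a$ and $\bar b$ from $a_{m'}$ and $b_{m'}$. The tower property gives $\mathbb E[\bar a\mid\Pi_m]=a_m$.

Given $\Pi_m$, a cell $i\ge1$ receives $(m'-m)a_m(i)$ further samples on average. Therefore
$$\mathbb E[\bar b(i)\mid\Pi_m]=\theta b_m(i)+(1-\theta)a_m(i).$$
The same holds for $i=0$, because both sides sum to one over the cells. Data processing and joint convexity of $\mathsf{KL}$ finish the proof. ∎

### A.3 Proof of Proposition 1

Put $\lambda_j=np_j$, and note that $\sum_j\min\{1,\lambda_j\}\le2d$. By convexity $R_n\le\mathbb E\,\mathsf{KL}(s_n\|b_n)$, which we bound cell by cell using Lemma 13(a).

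An observed category contributes at most $(\lambda_j-\mu_j+\delta)^2/(n(1-\delta)\mu_j)$. The expected contribution is at most $C\min\{1,\lambda_j\}/n$. For $\lambda_j\le1$, this holds because the numerator is at most $\mu_j^2$. For $\lambda_j>1$, it follows from Cauchy–Schwarz and
$$\mathbb E(\lambda_j-\mu_j+\delta)^4\le C\lambda_j^2,\qquad\mathbb E[\mu_j^{-2};\mu_j\ge1]\le\mathbb E\frac6{(\mu_j+1)(\mu_j+2)}\le\frac6{\lambda_j^2}.$$

Cell $0$ contributes at most $nS_0^2/(\delta D)+\delta D/n$. Draw two more samples, and use primes for the enlarged sample, so that $D'\le3D$. Given the enlarged counts, both new samples fall outside $X^n$ with probability
$$\frac{\Phi_1'(\Phi_1'-1)+2\Phi_2'}{(n+1)(n+2)}\le\frac{2D'^2}{n^2}.$$
Thus $\mathbb E[S_0^2/D]\le6\,\mathbb ED'/n^2\le18d/n^2$. Altogether $\mathbb E\,\mathsf{KL}(s_n\|b_n)\le Cd/n$, which proves the second claim.

The risk exceeds $\mathbb E\,\mathsf{KL}(s_n\|b_n)$ by
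$$\mathbb E\sum_{j:\mu_j=0}p_j\log\frac{p_j(k-D)}{S_0}\le\frac1n\sum_j\lambda_j^2e^{-\lambda_j}+\mathbb E[S_0]\log\frac kd+\mathbb E\Big[S_0\log\frac d{nS_0}\Big].$$
The first term is at most $2d/n$, the last is at most $d/n$, and $\mathbb ES_0\le d/n$. ∎

## B Proofs of Theorems 2 and 3

From now on $n$ is large, $p$ satisfies (1), and $b_m,R_m,K_m$ refer to $\delta=\sigma$. Unless stated otherwise, constants depend only on $\alpha,\rho,\delta_{\max}$. Note that $e^{-\rho}/\zeta(\alpha)\le c\le e^\rho$.

We use Poisson sampling as a device. For $t\in[n/4,4n]$, draw a Poisson number $N$ of samples with mean $t$. The counts are then independent Poisson variables with means
$$\lambda_j:=tp_j=\lambda(x_j),\qquad\text{where }\lambda(x):=ct\,x^{-\alpha}.$$
By (1), $x_j\asymp j$ and $|x_j-j|\le C$. When $\rho=0$, $x_j=j$.

As in classical occupancy theory [GHP07], define for $\mu\ge1$
$$g_\mu:=\int_0^\infty\mathrm{poi}(\lambda(x),\mu)\,dx=\sigma(ct)^\sigma\frac{\Gamma(\mu-\sigma)}{\mu!}\asymp n^\sigma\mu^{-1-\sigma}.$$
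Their sum is $g=\Gamma(1-\sigma)(ct)^\sigma$. We have $g_1=\sigma g$ and $(\mu+1)g_{\mu+1}=(\mu-\sigma)g_\mu$.

Let $v_\mu$ be the same integral over $(k,\infty)$, and let $v=\sum_{\mu\ge1}v_\mu$. Since $\lambda(k)\to0$, we have $v\asymp nk^{1-\alpha}=o(g)$ and $v_\mu\le Cv\lambda(k)^{\mu-1}/\mu!$. Hence
$$v_1\sim v,\qquad v_2=o(v),\qquad\sum_\mu\frac{v_\mu}{g_\mu}=o(1),\qquad\sum_\mu\frac{v_\mu^2}{g_\mu}\asymp\frac{v^2}g\asymp T.\tag{4}$$

The counting function of the points $x_j$ stays within $C$ of $\min\{x,k\}$. The functions $\mathrm{poi}(\lambda(x),\mu)$ and $1-e^{-\lambda(x)}$ have total variation at most $2$. Integration by parts therefore gives, under Poisson sampling and uniformly in $\mu\geq1$,
$$\mathbb E\Phi_\mu=g_\mu-v_\mu+O(1),\qquad\mathbb ED=g-v+O(1).\tag{5}$$

We need two more lemmas, proved in B.3 and B.4.

**Lemma 8.** *Take a fixed sample size $m\in[n/2,2n]$ and set $t=m$. With probability at least $1-n^{-5}$:*

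*(i) $|\mu_j-\lambda_j|\le C(\sqrt{\lambda_j\log n}+\log n)$ for all $j$;*

*(ii) $D=g-v+O(\sqrt{g\log n})$, and $\Phi_\mu=g_\mu-v_\mu+O(\sqrt{g\log n})$ for $1\le\mu\le\log n$.*

*Furthermore, for a constant $B\ge1$, with probability at least $1-n^{-4}$ we have $a_m\le Bb_m$ in every cell.*

**Lemma 9.** *For each fixed $\eta\in(0,1)$ and all large $n$,*
$$|\epsilon_n(p,\hat q)-R_n|\le\eta R_n+\frac{C(T+\log n)}{\eta n}.$$

### B.1 The upper bound and the constant

Suppose that $0\le a\le Bb$. For $u,\theta\in[0,1]$ we have $a\le B(a+u(b-a))$, and so
$$a+\theta u(b-a)\le\big(\theta+(1-\theta)B\big)\big(a+u(b-a)\big).$$
The integral formula of Lemma 13(a) then gives
$$\psi\big(a,\theta b+(1-\theta)a\big)\ge\omega(\theta)\psi(a,b),\qquad\omega(\theta):=\frac{\theta^2}{\theta+(1-\theta)B}.$$
The function $\omega$ is continuous and increases to $\omega(1)=1$.

Every entry of $b_m$ is at least $1/(Cm)$, so always $\mathsf{KL}(a_m\|b_m)\le\log(Cm)$. Lemmas 6 and 8 now yield
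$$R_{m'}\ge\omega(m/m')R_m-n^{-3}\qquad\text{for }n/2\le m\le m'\le2n.\tag{6}$$

Sum (6) with $m=n$ over $n\le m'<2n$ to get $nR_n\le C(K_{2n}+1)$. Lemmas 7 and 9 then prove Theorem 2.

Next let $\rho=0$ and $T=o(n^\beta)$, and fix $\theta\in(1/2,1)$. Sum (6) once with $m'=n$ over $\theta n\le m<n$, and once with $m=n$ over $n\le m'<n/\theta$. By Lemma 7, every limit point of $\beta R_n/(\kappa_\alpha n^{\beta-1})$ lies between
$$\omega(\theta)\frac{1-\theta^\beta}{1-\theta}\qquad\text{and}\qquad\frac1{\omega(\theta)}\cdot\frac{\theta^{-\beta}-1}{\theta^{-1}-1}.$$
Both tend to $\beta$ as $\theta\to1$, so $R_n\sim\kappa_\alpha n^{\beta-1}$. Lemma 9, with $\eta$ arbitrarily small, transfers this to $\epsilon_n(z,\hat q)$.

### B.2 The truncation term

Suppose that $T/\log n\to\infty$, so that $\sqrt{g\log n}=o(v)$. Take $t=n$. Keeping only the singleton cells in Lemma 5 and using convexity and homogeneity,
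$$n\,\epsilon_n(z,\hat q)\ge\psi\big(n\mathbb ES_1,\ \mathbb E[\Phi_1(1-\hat\delta)]\big).$$

By exchangeability, $(n+1)\mathbb ES_1$ is twice the mean of $\Phi_2$ at sample size $n+1$. Lemma 8(ii) and (4) give
$$n\mathbb ES_1=2g_2+o(v)=\sigma(1-\sigma)g+o(v).$$
On the event of Lemma 8(ii), we have $\Phi_1=\sigma g-v+o(v)$, $D=g-v+o(v)$ and $\hat\delta=\Phi_1/D$. Hence
$$\mathbb E[\Phi_1(1-\hat\delta)]=\sigma(1-\sigma)g-(1-\sigma)^2v+o(v).$$
By Lemma 13(a), $n\,\epsilon_n(z,\hat q)\ge v^2/(Cg)\asymp T$.

Every subsequence has a further subsequence along which $T/n^\beta$ either tends to zero or stays bounded away from zero. In the first case B.1 applies, and in the second the bound just proved applies. So $n\,\epsilon_n(z,\hat q)/(n^\beta+T)$ is bounded away from zero. This completes the proof of Theorem 3. ∎

### B.3 Proof of Lemma 8

We first work under Poisson sampling, and show that each statement below fails with probability $O(n^{-7})$.

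For (i), apply Bernstein's inequality to the at most $m$ categories with $\lambda_j>1$. For the others, sum the bound $\Pr(\mu_j\ge r)\le\lambda_j/r!$ with $r=\lceil\log n\rceil$. Statement (ii) follows from (5) and Bernstein's inequality for sums of independent indicators.

We also claim that
$$mS_0\le CD\qquad\text{and}\qquad mS_\mu\le C\mu\Phi_\mu\ \text{ for all }\mu\ge1.\tag{7}$$
By (i), $\lambda_j\le2\mu_j+C\log n$, which settles $\mu>\log n$. For $0\le\mu\le\log n$, it shows that
$$mS_\mu=\sum_{j:\lambda_j\le C\log n}\lambda_j\mathbf 1\{\mu_j=\mu\}.$$
The right side is a sum of independent terms in $[0,C\log n]$, with mean at most $(\mu+1)(g_{\mu+1}+C)$. Since $g_{\mu+1}\ge n^\sigma/(C\log^2n)$, Bernstein's inequality bounds it by $2(\mu+1)g_{\mu+1}$. By (ii) and (4), $D\ge g/2$ and $\Phi_\mu\ge g_\mu/2$ for $1\le\mu\le\log n$. This proves (7).

Conditioning on $N=m$ multiplies failure probabilities by $O(\sqrt n)$. So at sample size $m$, statements (i), (ii) and (7) hold outside an event $\mathcal E$ of probability at most $n^{-5}$.

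We have $a_m(0)=\mathbb E[S_0\mid\Pi_m]$. By symmetry among cells with equal counts, a cell $i$ with count $\mu$ has $a_m(i)=\mathbb E[S_\mu\mid\Pi_m]/\Phi_\mu$. Thus $a_m\le Cb_m+\Pr(\mathcal E\mid\Pi_m)$ in every cell. By Markov's inequality, with probability at least $1-n^{-4}$ the last term is at most $1/n\le C\min_i b_m(i)$. ∎

### B.4 Proof of Lemma 9

Write $a=a_n$ and $b=b_n$. Let $\hat b$ be the cell masses of $\hat q$, and let $f=\log(b/\hat b)$. Both $\mathsf{KL}(a\|b)$ and $\mathsf{KL}(a\|\hat b)$ are always $O(\log n)$, so we may restrict to the event of Lemma 8(ii).

On that event $\hat\delta=\Phi_1/D$ and $|\hat\delta-\sigma|\le C(v+\sqrt{g\log n})/g=o(1)$. A cell with count $\mu$ has $|f|\le C|\hat\delta-\sigma|/\max\{\mu,1\}$. Therefore $\max|f|\le\eta$ for large $n$, and
$$\sum bf^2\le C(\hat\delta-\sigma)^2\frac Dn\le\frac{C(T+\log n)}n.$$
Now
$$\mathsf{KL}(a\|\hat b)-\mathsf{KL}(a\|b)=\sum b\,(e^{-f}-1+f)+\sum(a-b)f.$$
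The first sum lies in $[0,\sum bf^2]$. By Lemma 13(b) applied to $\pm f/\eta$, the second has absolute value at most $\eta\,\mathsf{KL}(a\|b)+\eta^{-1}\sum bf^2$. Take expectations and use Lemma 5. ∎

## C Proof of Lemma 7

We use Poisson sampling with any sequence $t\in[n/4,4n]$. Put
$$L:=(\alpha^2ct)^\beta\asymp n^\beta,\qquad h(x):=\frac{|\lambda'(x)|}{\sqrt{\lambda(x)}}=\Big(\frac Lx\Big)^{1+\alpha/2}.$$

For $I\subset(0,\infty)$, let $P_I$ be the law of the profile of the categories $j\in I\cap[k]$. For a measure $\nu$ bounded above by Lebesgue measure on $(0,\infty)$, put $g_\mu(\nu):=\int\mathrm{poi}(\lambda(x),\mu)\,\nu(dx)$. Let $Q_\nu$ be the law of independent Poisson variables with means $g_\mu(\nu)$, $\mu\ge1$. We identify a set with Lebesgue measure on it, and write
$$G(I):=\mathsf{KL}(P_I\|Q_I).$$
The symbols $P,Q,G$ refer to $I=(0,\infty)$.

Profiles of disjoint sets of categories add, and so do independent Poisson variables. For disjoint $I,I'$, data processing therefore gives
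$$\mathsf{KL}(P_{I\cup I'}\|Q_{\nu+\nu'})\le\mathsf{KL}(P_I\|Q_\nu)+\mathsf{KL}(P_{I'}\|Q_{\nu'}).\tag{8}$$

**Reduction to $G$.** Multiplying the seating probabilities shows that $\mathsf C_m$ gives a partition the probability
$$\frac{\sigma^{D-1}(D-1)!}{(m-1)!}\prod_\mu\Big(\frac{\Gamma(\mu-\sigma)}{\Gamma(1-\sigma)}\Big)^{\Phi_\mu}.$$
Both $\mathsf C_m$ and the true law are uniform on the $m!/\prod_\mu\big((\mu!)^{\Phi_\mu}\Phi_\mu!\big)$ partitions with a given profile. So $K_m$ is also the divergence between the profile laws, and
$$\mathsf C_N(\Phi)=\frac N{\sigma D}\cdot\frac{Q(\Phi)}{\mathrm{poi}(g,D)},$$
where the first factor is read as $1$ if $N=0$. Since $P(\Phi\mid N)=P(\Phi)/\mathrm{poi}(t,N)$,
$$\mathbb EK_N=G+\mathbb E\log\frac{\mathrm{poi}(g,D)}{\mathrm{poi}(t,N)}-\mathbb E\log\frac N{\sigma D}=G+O(T+\log n).\tag{9}$$
The last step uses Lemma 13(c) and $\mathbb E(D-g)^2\le C(g+v^2)$.

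The sequence $K_m$ is nondecreasing and at most $Cm^2$. Let $N_\pm$ be Poisson with means $m\pm m^{2/3}$. Poisson tail bounds give
$$\mathbb EK_{N_-}-o(1)\le K_m\le(1+o(1))\,\mathbb EK_{N_+}.$$
Also $c\to1/\zeta(\alpha)$ when $\rho=0$. By (9), it is enough to prove that
$$G=O(L+T),\qquad\text{and}\qquad G/L\to\mathcal I\ \text{ if }\rho=0\text{ and }T=o(L).\tag{10}$$

**Truncation.** By (4) and (5),
$$G-G((0,k])=\sum_\mu\Big[v_\mu+\mathbb E\Phi_\mu\log\Big(1-\frac{v_\mu}{g_\mu}\Big)\Big]\le\sum_\mu\frac{v_\mu(v_\mu+C)}{g_\mu}=O(T+1).\tag{11}$$

**Three ranges of ranks.** The first lemma controls the ranks below and above $L$.

**Lemma 10.** *(a) Let $1\le u\le L$ be an integer, with $u=\lfloor L\rfloor$ if $\rho>0$. Then $G((0,u])\le Cu\log(eL/u)$.*

*(b) For integers $U\in[L/2,k]$, we have $G((U,k])\le CL(L/U)^{(\alpha-1)/4}+C$.*

Taking $u=U=\lfloor L\rfloor$ and using (8) and (11) proves the first part of (10).

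Now let $\rho=0$. Fix $\eta\in(0,1/2)$ and an integer $M$. Put $u_0=\lfloor\eta L\rfloor$, and choose $U=L/\eta+O(M)$ so that $(u_0,U]$ splits into a family $\mathcal B$ of consecutive intervals of length $M$.

**Lemma 11.** $\displaystyle\frac1L\sum_{I\in\mathcal B}G(I)\to\int_\eta^{1/\eta}\frac{F_M(y^{-1-\alpha/2})}M\,dy.$

**Lemma 12.** *There is a constant $C_\eta$, independent of $M$, such that for large $n$,*
$$G\ge\sum_{I\in\mathcal B}G(I)-C_\eta\Big(\frac{L\log(eM)}M+\log L\Big).$$

Suppose that $T=o(L)$. Lemma 12 bounds $G$ from below, while (8), (11) and Lemma 10 bound it from above. Let $n\to\infty$ using Lemma 11, and then let $M\to\infty$ using dominated convergence. With $\mathcal I_\eta:=\int_\eta^{1/\eta}\mathcal H(y^{-1-\alpha/2})\,dy$, we obtain
$$\mathcal I_\eta\le\liminf\frac GL\le\limsup\frac GL\le\mathcal I_\eta+C\eta\log\frac e\eta+C\eta^{(\alpha-1)/4}.$$
Letting $\eta\to0$ proves (10). Since $G=O(L)$, it also shows that $\mathcal I<\infty$. ∎

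### C.1 Proof of Lemma 10

Suppose that $I$ contains $r$ categories and that $\nu$ has finite mass $|\nu|$. Suppose also that $\psi(\lambda_j,\lambda(x))\le s$ for all $j\in I$ and $\nu$-almost all $x$. Then
$$\mathsf{KL}(P_I\|Q_\nu)\le-\log\mathrm{poi}(|\nu|,r)+rs.\tag{12}$$
Indeed, $Q_\nu$ is the profile law of a $\mathrm{Poi}(|\nu|)$ number of i.i.d. counts, each with law $\int\mathrm{Poi}(\lambda(x))\,\nu(dx)/|\nu|$. Keep only the term with $r$ counts, and apply data processing and convexity.

By Lemma 13(a), whenever $x\asymp j$,
$$\psi(\lambda_j,\lambda(x))\le Ch(j)^2(x-x_j)^2.\tag{13}$$

*(a)* For $j\le u$ we have $h(j)\ge1$. Put $y_j=\min\{x_j,u\}$. Let $W_j\subset(0,u]$ be the interval with right endpoint $y_j$ and length $\min\{y_j,1\}/(2h(j))\asymp1/h(j)$.

The right side of (13) is bounded on $W_j$. This is clear if $y_j=x_j$. Otherwise $\rho>0$ and $j\ge L-C$, so both $h(j)$ and $|x-x_j|$ are bounded.

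Since $|y_j-j|\le C$, each point lies in at most a constant number $C_0$ of the $W_j$. Assign to category $j$ Lebesgue measure on $W_j$ divided by $C_0$. By (12), it costs at most $C+\log h(j)$. What remains of Lebesgue measure on $(0,u]$ costs at most $u$, by (12) with $r=0$. Now sum with (8), using $\sum_{j\le u}\log(L/j)\le u\log(eL/u)$.

*(b)* Consider the ranges $(u,2u]\cap(0,k]$ with $u=2^iU\le n^{1/(\alpha-1)}$, $i\ge0$. Put
$$r=\lceil h(u)^{-2/3}\rceil\asymp(u/L)^{(\alpha+2)/3}.$$
The restriction on $u$ gives $r\le Cu$. So the range splits into at most $Cu/r$ intervals with integer endpoints and length at most $r$.

By (12), (13) and Lemma 13(c), each such interval has
$$G(I)\le C\big(1+\log r+r^3h(u)^2\big)\le C(1+\log r).$$
The range therefore costs at most $CL(L/u)^{(\alpha-1)/3}\log(4u/L)$. The sum over $i$ is at most $CL(L/U)^{(\alpha-1)/4}$.

Every remaining category has $j>n^{1/(\alpha-1)}$. Take $I=(j-1,j]$, on which $\lambda(x)\asymp\lambda_j=o(1)$. Then $\mathrm{poi}(\lambda_j,\mu)\le C^\mu g_\mu(I)$ for $\mu\ge1$, and so
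$$G(I)\le\sum_{\mu\ge1}g_\mu(I)+\sum_{\mu\ge1}\mathrm{poi}(\lambda_j,\mu)\log\frac{\mathrm{poi}(\lambda_j,\mu)}{g_\mu(I)}\le C\lambda_j.$$
These $\lambda_j$ sum to $O(1)$. ∎

### C.2 Proof of Lemma 11

By (12) and (13), $G(I)$ is bounded uniformly over $n$ and $I\in\mathcal B$. By bounded convergence, it suffices to show that $G(I)\to F_M(h)$ whenever $I=(u,u+M]$ and $u/L\to y\in(0,\infty)$, where $h=y^{-1-\alpha/2}$. Put $\lambda_*=\lambda(u)\asymp L^2$.

Adjoin to the profile the number $\Phi_0^I$ of zero counts in $I$. Adjoin to $Q_I$ an independent Poisson variable of mean $g_0(I)$. Under $P_I$ the new coordinate is determined by the others, so the divergence increases by $-\mathbb E\log\mathrm{poi}(g_0(I),\Phi_0^I)$. This is $o(1)$, because
$$e^{-\lambda_*}\le g_0(I)\le Me^{-\lambda_*/2},\qquad\Pr(\Phi_0^I>0)\le Me^{-\lambda_*/2}.$$
Writing out the two probabilities of a multiset of $M$ counts gives
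$$G(I)=M+\mathbb E\log\operatorname{per}\left[\frac{\mathrm{poi}(\lambda(u+i),\mu_{u+j})}{\int_0^M\mathrm{poi}(\lambda(u+x),\mu_{u+j})\,dx}\right]_{i,j=1}^M+o(1).$$

Let $\tilde Y_j=(\lambda_*-\mu_{u+j})/\sqrt{\lambda_*}$. These variables are independent, have bounded second moments, and converge in law to $hj+Z_j$. Moreover,
$$\log\frac{\mathrm{poi}(\lambda(u+x),\mu_{u+j})}{\mathrm{poi}(\lambda_*,\mu_{u+j})}=\tilde Y_j\sqrt{\lambda_*}\log\frac{\lambda_*}{\lambda(u+x)}-\psi(\lambda_*,\lambda(u+x)).$$
Uniformly in $x\in[0,M]$, the coefficient of $\tilde Y_j$ tends to $hx$ and the $\psi$ term tends to $h^2x^2/2$. These limits match $\log[\varphi(Y-hx)/\varphi(Y)]=hxY-h^2x^2/2$.

So the log-permanent, as a function of $\tilde Y$, converges locally uniformly to the one in (3). It is also bounded in absolute value by a constant times $1+\sum_j|\tilde Y_j|$. Uniform integrability gives $G(I)\to F_M(h)$. ∎

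### C.3 Proof of Lemma 12

In this proof constants may depend on $\eta$, but not on $M$. Call each $I\in\mathcal B$ a *region*, and call the complement of $(u_0,U]$ the *outer region*. Put $\gamma=1/L$. Give each $I\in\mathcal B$ the measure $\nu_I$ equal to $1-\gamma$ times Lebesgue measure on $I$. Give the outer region all the rest of Lebesgue measure.

For a category $j$ whose region has measure $\nu$, put $w_j=g_{\mu_j}(\nu)/g_{\mu_j}$ if $\mu_j\ge1$, and $w_j=1$ otherwise. Let $\Phi^I$ be the profile of region $I$. With products over all regions,
$$P(\Phi)\ge\prod_IP_I(\Phi^I),\qquad\prod_IQ_{\nu_I}(\Phi^I)\ge Q(\Phi)\prod_jw_j.$$
The second inequality holds because independent Poisson variables, given their sum, are multinomial, and multinomial coefficients are at least one.

Take logarithms and expectations. The outer divergence is nonnegative, and $\mathsf{KL}(P_I\|Q_{\nu_I})\ge G(I)-\gamma M$ for $I\in\mathcal B$. Hence
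$$G\ge\sum_{I\in\mathcal B}G(I)-C-\sum_j\mathbb E\log\frac1{w_j}.\tag{14}$$

**A formula for the weights.** Changing variables shows that $g_\mu(I)/g_\mu$ is the probability that a Gamma variable of shape $\mu-\sigma$ and scale $1$ lies in $\lambda(I)$. Given $\mu_j\ge1$, let $\Lambda_j$ be such a variable with $\mu=\mu_j$. Let $\pi_j$ be the conditional probability that $\lambda^{-1}(\Lambda_j)$ lies outside the region of $j$. Set $\pi_j=0$ if $\mu_j=0$. Then
$$w_j\ge(1-\gamma)(1-\pi_j)\ \text{ on }(u_0,U],\qquad w_j=1-(1-\gamma)\pi_j\ \text{ elsewhere}.$$
We also have
$$\mathbb E[(\Lambda_j-\lambda_j)^2;\mu_j\ge1]=\mathbb E[\mu_j-\sigma+(\mu_j-\sigma-\lambda_j)^2;\mu_j\ge1]\le5\lambda_j.$$

Let $\ell_j$ be the distance from $j$ to the complement of its region in $(0,\infty)$. On $[u_0/2,2U]$ we have $h\asymp1$ and $\lambda\asymp L^2$. Chebyshev's inequality therefore gives
$$\mathbb E\pi_j\le\begin{cases}C/\lambda_j,&j<u_0/2,\\ C(1+\ell_j)^{-2},&u_0/2\le j\le2U,\\ C\lambda_j/\lambda(U)^2,&j>2U.\end{cases}\tag{15}$$

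**Outer categories.** The first and last ranges of (15) each sum to $O(1/L)$. So $\sum\mathbb E\pi_j\le C$ over the outer region. By convexity, $\log(1/w_j)\le\pi_j\log(1/\gamma)$ there. The outer categories thus contribute at most $C\log L$ to the last sum in (14).

**Inner categories.** Let $j\in I\in\mathcal B$ with $\mu_j\ge1$, and put $\xi_j=(\mu_j-\lambda_j)/\sqrt{\lambda_j}$. Applying Lemma 13(c) on $(j-1,j]\subset I$ gives
$$g_{\mu_j}(I)\ge\mu_j^{-1/2}e^{-C(1+\xi_j^2)}.$$
Since $n^\sigma\asymp\lambda_j^{\sigma+1/2}$, we have $g_{\mu_j}\le C\lambda_j^{\sigma+1/2}\mu_j^{-1-\sigma}$. Treating the cases $\mu_j\ge\lambda_j/2$ and $\mu_j<\lambda_j/2$ separately shows that $\log(\lambda_j/\mu_j)\le\log2+4\xi_j^2$. Together these give
$$-\log(1-\pi_j)\le C(1+\xi_j^2).$$

The fourth moment of $\xi_j$ is bounded. By Cauchy–Schwarz and (15),
$$\mathbb E[-\log(1-\pi_j)]\le2\,\mathbb E\pi_j+C\sqrt{\Pr(\pi_j>1/2)}\le\frac C{1+\ell_j}.$$
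This sums to at most $C\log(eM)$ over each of the $O(L/M)$ intervals. The factors $1-\gamma$ contribute $O(1)$ in total. Substituting into (14) proves the lemma. ∎

## D Proof of Theorem 4

Averaging an estimator over relabelings does not increase its worst risk on any permutation class. So we may assume that $q$ is equivariant. By Lemma 5,
$$\epsilon_n(p,q)=\sum_j\mathbb E\,\psi(q_j^*,q_j).\tag{16}$$
We use Assouad's method [Tsy09], at ranks that the oracle can tell apart.

**The hypercube.** Fix a large constant $A\ge\max\{4,1/\rho\}$. Let $J$ be the largest even integer with $nz_{2J}\ge A^2J^2$. Then $J\asymp n^\beta$, with constants depending on $A$, and $4J\le k$ for large $n$. Put $\Delta=\frac14\sqrt{z_{2J}/n}$, so that
$$n\Delta\ge AJ/4,\qquad\Delta/z_{2J}\le1/(4AJ).$$
For each odd $j\in(J,2J]$, choose a sign and set $p_j=z_j\pm\Delta$ and $p_{j+1}=z_{j+1}\mp\Delta$. Leave the other coordinates of $z$ unchanged.

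Then $|p_j-z_j|\le z_j/(2Aj)$, so $p\in\mathcal Z_\rho$. Since $z_j-z_{j+1}\ge z_j/(2j)$, each $p_j$ is at distance at least $z_j/(4j)$ from every other coordinate.

**The oracle is accurate.** Let $\tilde p(\mu)$ be the coordinate value of $p$ nearest to $\mu/n$. The error $|\tilde p(\mu_j)-p_j|$ is at most $2|\mu_j/n-p_j|$, and it vanishes unless $|\mu_j/n-p_j|\ge z_j/(8j)$. For $j\le4J$, it follows that
$$\mathbb E(\tilde p(\mu_j)-p_j)^2\le\frac{Cj^2}{z_j^2}\,\mathbb E\Big(\frac{\mu_j}n-p_j\Big)^4\le\frac{Cj^2}{n^2}\le\frac{C\Delta^2}{A^2},$$
with $C$ independent of $A$.

Let $V=\{j:\mu_j\ge nz_{3J}\}$. By Lemma 8(i), $[2J]\subset V\subset[4J]$ with probability at least $1-n^{-5}$. As a set of cells, $V$ is determined by the pattern, and so are the values of $\tilde p$ on these cells. Conditional expectation minimizes mean squared error, so
$$\mathbb E\sum_{j\in V}(q_j^*-p_j)^2\le\mathbb E\sum_{j\in V}(\tilde p(\mu_j)-p_j)^2\le\frac{CJ\Delta^2}{A^2}+n^{-4}.$$
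Choose $A$ large enough. Markov's inequality then gives, for large $n$ and every choice of signs,
$$\sum_{j\le2J}\Pr\big(|q_j^*-p_j|>\Delta/2\big)\le J/28.\tag{17}$$

**The estimator is not.** Two sign vectors that differ only at $j$ give sample laws with divergence at most $n\cdot2(2\Delta)^2/(z_{2J}/2)=1$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$. Averaged over uniform signs, each of the $J/2$ odd indices therefore has
$$\Pr(|q_j-p_j|\ge\Delta)\ge\tfrac12\big(1-1/\sqrt2\big)\ge\tfrac17.$$

Combined with (17), on average at least $J/28$ indices satisfy both $|q_j-p_j|\ge\Delta$ and $|q_j^*-p_j|\le\Delta/2$. For each of them, Lemma 13(a) gives
$$\psi(q_j^*,q_j)\ge\frac{(\Delta/2)^2}{2(q_j^*+\Delta/2)}\ge\frac{\Delta^2}{16z_J}=\frac{2^{-\alpha}}{256\,n}.$$
By (16), some choice of signs has $\epsilon_n(p,q)\ge J/(Cn)\asymp n^{\beta-1}$. ∎

## E Tools

**Lemma 13.** *For $x\ge0$ and $y>0$, we have $\psi(x,y)=\mathsf{KL}(\mathrm{Poi}(x)\|\mathrm{Poi}(y))$. The function $\psi$ is nonnegative, jointly convex and homogeneous of degree one. For probability vectors, $\mathsf{KL}(a\|b)=\sum_i\psi(a(i),b(i))$. In addition:*

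*(a)* $\displaystyle\frac{(x-y)^2}{2\max\{x,y\}}\le\psi(x,y)=\int_0^1\frac{u\,(x-y)^2}{x+u(y-x)}\,du\le\frac{(x-y)^2}y.$

*(b) $(x-y)f\le\psi(x,y)+yf^2$ for $|f|\le1$.*

*(c) $0\le-\log\mathrm{poi}(y,r)\le1+\frac12\log(1+r)+(r-y)^2/y$ for integers $r\ge0$.*

*Proof.* The opening facts are standard. For (a), differentiate $\psi(x,x+u(y-x))$ in $u$, and note that the denominator lies between $uy$ and $\max\{x,y\}$. For (b), use $\psi(x,y)=\sup_f\{xf-y(e^f-1)\}$ together with $e^f-1-f\le f^2$ on $[-1,1]$. For (c), the case $r=0$ is immediate. For $r\ge1$, Stirling's bound $r!\le e\,r^{r+1/2}e^{-r}$ gives $-\log\mathrm{poi}(y,r)\le1+\frac12\log r+\psi(r,y)$, and (a) applies. ∎
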